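# Optimal (Bucket) Ranking and Directed $K$-Cuts: the Exponent is $K^{3/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** While one eigendecomposition yields the best linear summary of vector data in any dimension, the best summary of ranking data by $K$ ordered buckets solves a combinatorial problem. Achab, Korba and Clémençon derived this problem from mass transportation and solved it under strong stochastic transitivity. For arbitrary comparison data on $n$ items it is the directed minimum $K$-cut problem, only recently shown to be polynomial for fixed $K$. This article determines its complexity. We give a deterministic algorithm that finds an optimal bucket order in time $2^{O(K^2)}n^{O(K^{3/2})}$, with no assumption on the data. Both factors are optimal under the Exponential Time Hypothesis: no algorithm runs in time $\phi(K)\,n^{o(K^{3/2})}$ for any computable $\phi$, and none in time $2^{o(K^2)}n^{O(K^{3/2})}$. Under that hypothesis, the problem is thus strictly harder than undirected minimum $K$-cut, whose exponent is linear in $K$.

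## 1. Introduction

A distribution on the rankings of $n$ items has $n!-1$ parameters, and the usual linear methods offer no direct way of reducing this number. Achab et al. (2019) proposed to summarize it by a *bucket order*, an ordered partition of the items, together with the distribution of the rankings inside the buckets. They showed that the Wasserstein distortion of this summary is the expected number of pairs on which a random ranking contradicts the bucket order. Their central optimization problem is to find the bucket order with $K$ buckets of least distortion. Under strong and strict stochastic transitivity, it suffices to segment the Kemeny median. Heterogeneous populations and incomplete comparisons need not satisfy these conditions, which raises the question of what exact minimization costs in general.

We answer this question up to constants in the exponents. The problem can be solved in time $2^{O(K^2)}n^{O(K^{3/2})}$, and under the Exponential Time Hypothesis (ETH) neither $K^2$ nor $K^{3/2}$ can be replaced by a function of smaller order.

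The fractional power comes from a trade-off. After $n^{O(K\log K)}$ guesses, every item has only two possible buckets. Choosing between them is a minimum cut problem, except for interactions across at most $K$ nested boundaries. At each boundary, either the harmful interactions are removed by guessing about $\sqrt K$ items, or the whole boundary is determined by about $K^{3/2}$ items. Costs of the first kind add up in the exponent, while boundaries of the second kind are handled by dynamic programming. Our hard instances sit at the point where the two costs meet.

Section 2 sets out the problem and discusses earlier work. Section 3 states the main theorems, the structural results behind them and the algorithm. Section 4 concludes. The upper bound is proved in Appendix A and the lower bounds in Appendix B.

## 2. Preliminaries - Background

Let $V=\{1,\dots,n\}$. We write $\#A$ for cardinality and $\mathbb I\{\cdot\}$ for indicators. A bucket order $\mathcal C=(\mathcal C_1,\dots,\mathcal C_K)$ is an ordered partition of $V$ into nonempty sets, and $v\prec_{\mathcal C}u$ means that $v$ lies in an earlier bucket than $u$. The set of bucket orders with $K$ buckets is $\mathbf C_K$, where $2\le K\le n$. Running times omit a fixed polynomial in the bit length of the input.

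### 2.1 Background on Bucket Distortion

Let $w(u,v)\ge0$ be a rational weight measuring the evidence that $u$ is preferred to $v$. The pair $(u,v)$ is *violated* by $\mathcal C$ if $v\prec_{\mathcal C}u$. We study the problem

$$\min_{\mathcal C\in\mathbf C_K}\Lambda_w(\mathcal C),\qquad \Lambda_w(\mathcal C)=\sum_{v\prec_{\mathcal C}u}w(u,v).\tag{1}$$

Suppose that $w(u,v)$ is the probability $p_{u,v}$ that $u$ is preferred to $v$ under a ranking distribution $P$. Then $\Lambda_w(\mathcal C)$ is the Wasserstein distance, with Kendall's $\tau$ as cost, from $P$ to the distributions whose rankings all respect $\mathcal C$ (Achab et al., 2019). If each judge reports only one comparison, $w(u,v)$ can instead count the observed wins of $u$ over $v$. Every nonnegative integer matrix arises in this way.

Merging adjacent buckets never increases the distortion. Hence every bucket order with *at least* $K$ buckets has distortion at least the minimum $\Lambda^*$ of (1), a fact used constantly below. It follows that $\Lambda^*$ is also the least weight of arcs whose deletion leaves at least $K$ strongly connected components in the digraph with weights $w$.

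### 2.2 Cuts and Refinements

For weights $h$, put $h(X,Y)=\sum_{u\in X,v\in Y}h(u,v)$. A pair $(u,v)$ *leaves* $Y$ if $u\in Y$ and $v\notin Y$. The total weight of such pairs is $\partial_h(Y)$, and we write $\partial=\partial_w$. Cut functions are submodular. More precisely,

$$\partial(Y)+\partial(Y')=\partial(Y\cap Y')+\partial(Y\cup Y')+w(Y\setminus Y',Y'\setminus Y)+w(Y'\setminus Y,Y\setminus Y').\tag{2}$$

A cut function can be minimized in polynomial time, with any items forced in or out. So can a quadratic function of binary variables whose mixed coefficients are nonpositive (Hammer, 1965).

To *refine a bucket order by sets* $Z_1,\dots,Z_m$ is to split each bucket according to the vectors $(\mathbb I\{v\in Z_i\})_{i\le m}$, in increasing lexicographic order. Each newly violated pair lies in an old bucket and leaves some $Z_i$. Empty buckets are always discarded.

*Reversal* is the symmetry of (1) that transposes $w$ and reverses the order of the buckets.

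### 2.3 Related Work

For symmetric weights, (1) is undirected minimum $K$-cut. Goldschmidt and Hochbaum (1994) showed it to be polynomial for fixed $K$. It can be solved in time $n^{O(K)}$ (Karger and Stein, 1996; Gupta et al., 2022), and the reduction from Clique of Downey et al. (2003) excludes a sublinear exponent under ETH.

The directed problem is also called *global linear $K$-cut*. Bérczi et al. (2017) gave a $3/2$-approximation for $K=3$ and left its complexity open. The preprint *Surjective Minimum Violation on Posets* (2026) proves polynomiality for fixed $K$. It treats the more general global directed multicut problem, for which it states a running time of $n^{O(K^3)}$. Polynomiality is therefore not new. The contribution here is the optimal running time. We know of no earlier lower bound with a superlinear exponent.

Other bucket objectives also charge for ties (Gionis et al., 2006; Romano et al., 2026). They behave differently, and some are NP-hard with three buckets (Zwicker, 2018).

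Several ingredients of our proofs have precedents:

- Recovering sets from minimum cuts between a few terminals, and uncrossing minimal families into private parts, follow Chandrasekaran and Chekuri (2020) and Beideman et al. (2022).
- Counting cuts through the atoms they generate follows Gupta et al. (2022).
- One step adapts the rounding of Chekuri and Madan (2016) for directed multiway cut.
- Encoding a variable by a chain, as in Appendix B, is a standard device (Ishikawa, 2003).

## 3. Exact Distortion Minimization - Upper and Lower Bounds

**Theorem 1** (Upper bound). *Problem (1) can be solved deterministically, for arbitrary nonnegative weights, in time $2^{O(K^2)}n^{O(K^{3/2})}$.*

In particular, the optimal $K$-bucket summary of any ranking distribution, true or empirical, can be computed from its pairwise probabilities in this time. Recall that ETH asserts that 3-SAT requires time exponential in the number of variables.

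**Theorem 2** (Lower bounds). *Unless ETH fails, problem (1) cannot be solved*

*(i) in time $\phi(K)\,n^{o(K^{3/2})}$, for any computable function $\phi$;*

*(ii) in time $2^{o(K^2)}n^{o(K^2/\log K)}$.*

**Remark** (Scope). The hard instances compare different pairs with different frequencies. Theorem 2 makes no claim about the special case of complete rankings, where $w(u,v)+w(v,u)=1$. In both theorems the number of buckets is prescribed and their sizes are free.

We now present the results behind Theorem 1. An object can be *guessed among $G$ candidates* if, given the earlier guesses, a list of at most $G$ objects containing it can be computed in time polynomial in $G$ and $n$. The algorithm tries all candidates and keeps the best valid output. We analyze the branch in which all guesses are correct.

We assume $n\ge2K$, since exhaustive search suffices otherwise. We also scale $w$ to be integral, number the pairs by distinct integers $0\le\iota<n^2$, and replace $w$ by $2^{n^2}w+2^{\iota}$. A minimizer for the new weights is a minimizer for the old ones. All weights are now positive, and distinct bucket orders of the same set have distinct distortions.

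Let $\mathcal C^*=(\mathcal C_1,\dots,\mathcal C_K)$ be the optimum and $\ell^*(v)$ the index of the bucket of $v$. Put $A_a=\bigcup_{k\le a}\mathcal C_k$ and $B_b=\bigcup_{k\ge b}\mathcal C_k$. We use three further notations:

- $x_b$ is the weight of the pairs violated by $\mathcal C^*$ with both ends outside $B_b$;
- $y_a$ is the weight of the pairs violated by $\mathcal C^*$ with both ends outside $A_a$;
- $w_0$ equals $w$ on pairs inside a bucket of $\mathcal C^*$, and $0$ elsewhere.

**The central cut.** Let $\mathcal C^+$ have least distortion among the refinements of $\mathcal C^*$ with $2K$ buckets. Write its distortion as $\Lambda^*+\gamma$, so that $\gamma>0$, and put $\bar x_b=x_b+\gamma$ and $\bar y_a=y_a+\gamma$.

Let $Y^*$ be the union of the last $K$ buckets of $\mathcal C^+$. Fix an index $c$ such that $\mathcal C_k\cap Y^*=\emptyset$ for $k<c$ and $\mathcal C_k\subset Y^*$ for $k>c$. Let $S$ consist of one item from each of the first $K$ buckets of $\mathcal C^+$, and $T$ of one item from each of the last $K$.

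A set $Y$ is *admissible* if $T\subset Y\subset V\setminus S$. Let $f$ be a maximum flow from $T$ to $S$ with capacities $w$, of value $|f|$. For admissible $Y$, put

$$\rho(Y)=\partial(Y)-|f|=(w-f)(Y,V\setminus Y)+f(V\setminus Y,Y)\ge0 .$$

Thus $\rho=\partial_r$ on admissible sets, where $r(u,v)=w(u,v)-f(u,v)+f(v,u)$.

**Lemma 3.** *Let $\beta$ be the weight of the pairs violated by $\mathcal C^*$ with both ends in $Y^*$ or both ends outside $Y^*$. Then:*

*(i) $|f|\ge\Lambda^*-\gamma$.*

*(ii) $\partial(Y^*)+\beta\le\Lambda^*+\gamma$, $\ \rho(Y^*)+\beta\le2\gamma$ and $\partial_{w_0}(Y^*)\le\gamma$.*

*(iii) $\partial(B_b\cap Y)\le\partial(B_b)+\rho(Y)$ for all $b>c$ and all admissible $Y$.*

*(iv) Any $2K$ disjoint nonempty sets $Z_i$ satisfy $\sum_i\partial_{w_0}(Z_i)\ge\gamma$. The same holds with $w_0$ transposed.*

The next lemma separates an unknown, well-connected set from the other side of an unknown cut.

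**Lemma 4** (Separation). *Let $h$ be known nonnegative weights on $V'\subset V$, and let $S_0,T_0\subset V'$ be known. Let $Y,W\subset V'$ be such that $T_0\subset Y$ and $Y,W,S_0$ are pairwise disjoint. Suppose that, for some $\Delta\ge\delta>0$:*

*(a) $h(Y'\setminus W,V'\setminus Y')\ge\partial_h(Y)-\Delta$ whenever $T_0\subset Y'\subset V'\setminus S_0$;*

*(b) $\sum_{i\le m}h(Z_i,(W\cup S_0)\setminus Z_i)\ge m\delta-\Delta$ for all disjoint nonempty $Z_1,\dots,Z_m\subset W$.*

*Then, given $q\ge\Delta/\delta$, a set $Q$ with $W\cup S_0\subset Q\subset V'\setminus Y$ can be guessed among $n^{O(q)}$ candidates.*

Condition (a) is automatic when $\partial_h(Y)\le\Delta$.

**Two buckets per item.** The first structural result reduces (1) to a binary problem.

**Proposition 5.** *Given $S,T,c$, one can compute $n^{O(K\log K)}$ pairs of maps $\ell^-:V\to\{1,\dots,c\}$ and $\ell^+:V\to\{c,\dots,K\}$, one of which satisfies*

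$$\ell^*=\ell^-\ \text{on }V\setminus Y^*,\qquad \ell^*=\ell^+\ \text{on }Y^*.$$

*This takes time $n^{O(K\log K)}$, plus $n^{O(K\log K)}$ solutions of (1) on subsets of $V$ with at most $K/2$ buckets.*

**The trade-off.** It remains to find $Y^*$. A *level* is a pair $(a,b)$ with $1\le a<c<b\le K$. It divides the items into four known classes:

$$E=\{\ell^-\le a,\ \ell^+\ge b\},\qquad F=\{\ell^->a,\ \ell^+<b\},$$

$$I=\{\ell^-\le a,\ \ell^+<b\},\qquad J=\{\ell^->a,\ \ell^+\ge b\}.$$

We call $I\cup J$ the *boundary* of the level. Put $d=\lceil\sqrt K\rceil$.

**Proposition 6.** *At each level:*

*(i) if $\bar x_b\ge40d\,\bar y_a$, then $Y^*\cap J$ can be guessed among $2^K(n+1)^d$ candidates;*

*(ii) if $\bar y_a\le40d\,\bar x_b$, then $Y^*\cap J$ can be guessed among $n^{O(Kd)}$ candidates.*

*The same statements hold for $Y^*\cap I$, with $\bar x_b$ and $\bar y_a$ exchanged.*

For $Y\subset V$, let $\ell_Y$ equal $\ell^+$ on $Y$ and $\ell^-$ elsewhere. Put $\Phi(Y)=\sum_{u,v}w(u,v)\,\mathbb I\{\ell_Y(u)>\ell_Y(v)\}$. To *freeze* an item is to fix whether it belongs to $Y$.

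> **Algorithm**
>
> 1. **Initialization.** Guess $S,T,c$, and then $\ell^-,\ell^+$. Guess one item of each bucket of $\mathcal C^*$ and whether it lies in $Y^*$, and freeze it accordingly. Set $(a,b)=(1,K)$.
> 2. **Iterations.** While $a<c<b$, guess which of the following cases holds.
>    - If $\bar x_b\ge40d\,\bar y_a$, guess $Y^*\cap J$, freeze $J$ accordingly and decrease $b$ by one.
>    - If $\bar y_a\ge40d\,\bar x_b$, guess $Y^*\cap I$, freeze $I$ accordingly and increase $a$ by one.
>    - Otherwise the level is *balanced*. Store the list of candidates for $Y^*\cap(I\cup J)$, without branching on it, and decrease $b$ by one.
> 3. **Dynamic programming.** Minimize $\Phi(Y)$ over the sets $Y$ that respect the frozen items and whose trace on each balanced boundary is in the stored list.
> 4. **Output.** Return the best bucket order with $K$ buckets found over all guesses.

## 4. Conclusion

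Without transitivity, the optimal $K$-bucket summary of comparison data can be computed in time $2^{O(K^2)}n^{O(K^{3/2})}$, and both exponents are optimal under ETH. This also settles the order of the exponent for directed minimum $K$-cut. The algorithm is meant to determine the complexity, and its constants are too large for practical use. The exponent for complete rankings remains open and may be smaller.

## References

M. Achab, A. Korba and S. Clémençon. Dimensionality reduction and (bucket) ranking: a mass transportation approach. *ALT*, 2019. arXiv:1810.06291.

C. Beideman, K. Chandrasekaran and W. Wang. Deterministic enumeration of all minimum cut-sets and $k$-cut-sets in hypergraphs for fixed $k$. arXiv:2110.14815; conference version in *SODA*, 2022.

K. Bérczi, K. Chandrasekaran, T. Király, E. Lee and C. Xu. Global and fixed-terminal cuts in digraphs. *APPROX*, 2017.

K. Chandrasekaran and C. Chekuri. Hypergraph $k$-cut for fixed $k$ in deterministic polynomial time. *FOCS*, 2020.

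C. Chekuri and V. Madan. Simple and fast rounding algorithms for directed and node-weighted multiway cuts. *SODA*, 2016.

J. Chen, X. Huang, I. Kanj and G. Xia. Strong computational lower bounds via parameterized complexity. *J. Comput. Syst. Sci.*, 2006.

R. Downey, V. Estivill-Castro, M. Fellows, E. Prieto and F. Rosamond. Cutting up is hard to do. *Electron. Notes Theor. Comput. Sci.*, 2003.

A. Gionis, H. Mannila, K. Puolamäki and A. Ukkonen. Algorithms for discovering bucket orders from data. *KDD*, 2006.

O. Goldschmidt and D. Hochbaum. A polynomial algorithm for the $k$-cut problem for fixed $k$. *Math. Oper. Res.*, 1994.

A. Gupta, D. Harris, E. Lee and J. Li. Optimal bounds for the $k$-cut problem. *J. ACM*, 2022.

P. Hammer. Some network flow problems solved with pseudo-Boolean programming. *Oper. Res.*, 1965.

R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.

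H. Ishikawa. Exact optimization for Markov random fields with convex priors. *IEEE Trans. PAMI*, 2003.

D. Karger and C. Stein. A new approach to the minimum cut problem. *J. ACM*, 1996.

E. Lawler. A procedure for computing the $K$ best solutions to discrete optimization problems and its application to the shortest path problem. *Management Sci.*, 1972.

M. Romano, L. Coraggio, C. Conversano and A. D'Ambrosio. Kemeny median rankings with ties under constraints on the buckets. arXiv:2611.28925, 2026.

N. Sauer. On the density of families of sets. *J. Combin. Theory A*, 1972.

*Surjective Minimum Violation on Posets.* arXiv:2612.24691, 2026.

W. Zwicker. Cycles and intractability in a large class of aggregation rules. *J. Artif. Intell. Res.*, 2018.

## Appendix A - Technical Proofs

We use the following averaging fact. Let $e\ge0$ be a set function such that any $q$ disjoint nonempty subsets of $W$ have total value at least $\theta\ge0$. Then any $m$ disjoint nonempty subsets of $W$ satisfy

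$$\sum_{i\le m}e(Z_i)\ge(m/q-1)\,\theta.\tag{3}$$

### Proof of Lemma 3

(i) Let $Y$ be admissible. Both bucket orders

$$(V\setminus(Y\cap Y^*),\ \mathcal C^+_{K+1}\cap Y,\dots,\mathcal C^+_{2K}\cap Y),\qquad(\mathcal C^+_1\setminus Y,\dots,\mathcal C^+_K\setminus Y,\ Y\cup Y^*)$$

have $K+1$ nonempty buckets. By (2), their distortions sum to at most $\partial(Y)+\Lambda_w(\mathcal C^+)$. Hence $2\Lambda^*\le\partial(Y)+\Lambda^*+\gamma$, and the max-flow min-cut theorem gives (i).

(ii) The first and third inequalities hold because $\mathcal C^+$ refines both $\mathcal C^*$ and $(V\setminus Y^*,Y^*)$. The second follows from the first and (i).

(iii) The set $B_b\cup Y$ is admissible, so $\partial(B_b\cup Y)\ge|f|$. Now apply (2).

(iv) Refining $\mathcal C^*$ by the $Z_i$ gives at least $2K$ buckets, at an additional cost of at most $\sum_i\partial_{w_0}(Z_i)$. Undoing some splits leaves exactly $2K$ buckets, so this cost is at least $\gamma$. For the transposed statement, refine by the complements of the $Z_i$. ∎

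### Proof of Lemma 4

We need two auxiliary results on nonnegative weights $h$ on a finite set $W$. Both rest on one observation. Let $Z\ne\emptyset$, and let $Y_1,\dots,Y_k$ be a minimal family with $Z\cap\bigcap_jY_j=\emptyset$. Then the sets $Z_i=Z\cap\bigcap_{j\ne i}Y_j$ are nonempty and disjoint. A pair leaving $Z_i$ leaves $Z$ or some $Y_j$, so

$$\sum_i\partial_h(Z_i)\le\partial_h(Z)+\sum_j\partial_h(Y_j).\tag{4}$$

**Lemma 7.** *For every $\eta>0$ there are disjoint nonempty sets $Z_1,\dots,Z_m$ with $\sum_i\partial_h(Z_i)\le2\eta m$, and a set of $m$ items that meets every nonempty $Y$ with $\partial_h(Y)\le\eta$.*

*Proof.* Call such a set $Y$ small. Take a family $(Z_i)$ that satisfies the inequality and has $m$ as large as possible. Every small set meets some $Z_i$, since otherwise it could be added.

The small sets meeting a given $Z_i$ have a common item in $Z_i$. If not, apply (4) to a minimal subfamily with no such item, of size $k\ge2$. This replaces $Z_i$ by $k$ sets and raises the sum by at most $k\eta\le2\eta(k-1)$, contradicting maximality. The $m$ common items form the required set. ∎

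**Lemma 8.** *Let $\nu$ be a nonnegative measure on $W$ of mass at most $\Delta$. Suppose that $\sum_{i\le m}\partial_h(Z_i)\ge m\delta-\Delta$ for all disjoint nonempty sets. Then there is a set $U$ with $\#U\le13\Delta/\delta$ such that*

$$\partial_h(Z)\ge\nu(Z)+\delta/8\qquad\text{for all nonempty }Z\subset W\setminus U .$$

*Proof.* Put $\varepsilon=\delta/8$ and regard $\nu$ as a supply. As long as some item can receive $\varepsilon$ units of the remaining supply through the current residual network, send these units and add the item to a set $U_1$. This happens at most $8\Delta/\delta$ times.

Let $h_1$ and $\nu_1$ be the final residual weights and supply. Then $\partial_{h_1}\ge\partial_h-\nu$ on all sets, and $\partial_{h_1}-\nu_1=\partial_h-\nu$ on sets avoiding $U_1$.

By max-flow min-cut, every item lies outside some set $Y$ with

$$\partial_{h_1}(Y)+\nu_1(W\setminus Y)<\varepsilon .$$

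Take a minimal family $Y_1,\dots,Y_k$ of such sets with empty intersection. Inequality (4) for $h_1$, with $Z=W$, gives $k\delta-2\Delta\le k\varepsilon$. Hence $k\varepsilon\le2\Delta/7$.

Obtain $h_2$ from $h_1$ by deleting all pairs that leave some $Y_j$. Any $m$ disjoint nonempty sets have total $\partial_{h_2}$ at least $m\delta-16\Delta/7$. Lemma 7 with $\eta=2\varepsilon$ therefore gives a set $U_2$ of size at most $32\Delta/(7\delta)$ such that $\partial_{h_2}(Z)>2\varepsilon$ for all nonempty $Z$ avoiding $U_2$.

So each $v\notin U_2$ has a flow $\varphi_v\le h_2$ of value $2\varepsilon$ along paths from $v$ to $U_2$. Any item $u$ lies outside some $Y_j$. The items that can reach $u$ in $h_2$ also lie outside $Y_j$, so their total supply is less than $\varepsilon$. It follows that $\sum_v\nu_1(v)\varphi_v/\varepsilon\le h_2$, and hence $\partial_{h_2}(Z)\ge2\nu_1(Z)$ for $Z$ avoiding $U_2$.

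Averaging the two bounds gives $\partial_{h_1}(Z)\ge\nu_1(Z)+\varepsilon$. Take $U=U_1\cup U_2$. ∎

We now prove Lemma 4. Put $\varepsilon=\delta/8$ and

$$g(S',T')=\min\{\partial_h(Y'):T'\subset Y'\subset V'\setminus S'\},$$

with $\min\emptyset=\infty$. For $T_0\subset T'\subset Y$, condition (a) places $g(S_0\cup W,T')$ between $\partial_h(Y)-\Delta$ and $\partial_h(Y)$. Adding at most $\Delta/\varepsilon$ items of $Y$ to $T_0$, one at a time, we thus reach a set $T_1$ such that

$$g(S_0\cup W,T_1\cup\{v\})<\kappa+\varepsilon\quad\text{for all }v\in Y,\qquad\text{where }\kappa=g(S_0\cup W,T_1).\tag{5}$$

Delete all pairs whose first item is in $W$. By (a), the remaining network carries a flow of value at least $\kappa-\Delta$ from $T_1$ to $S_0$. Augment it to a maximum flow from $T_1$ to $S_0\cup W$, of value $\kappa$. Augmentation never decreases the amount absorbed at a sink. So the amounts absorbed in $W$ form a nonnegative measure $\nu$ of mass at most $\Delta$.

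For $T_1\subset Y'\subset V'\setminus S_0$ and $Z=Y'\cap W$, the net flow out of $Y'$ is $\kappa-\nu(Z)$. Restoring the deleted pairs gives

$$\partial_h(Y')\ge\kappa-\nu(Z)+h(Z,(W\cup S_0)\setminus Z).\tag{6}$$

Apply Lemma 8 to $W$ together with one extra vertex, which represents $S_0$ and has no outgoing weight. By (b), its hypothesis holds with $\Delta+\delta$ in place of $\Delta$. We obtain $U\subset W$ with $\#U\le26q$ such that the right side of (6) is at least $\kappa+\varepsilon$ whenever $Z$ is nonempty and avoids $U$. Hence

$$Q=\{v:\ g(S_0\cup U,T_1\cup\{v\})\ge\kappa+\varepsilon\}$$

contains $W\cup S_0$. By (5) and the monotonicity of $g$, it avoids $Y$. To list the candidates, enumerate $U$, $T_1\setminus T_0$ and the at most $n+1$ superlevel sets of $v\mapsto g(S_0\cup U,T_1\cup\{v\})$. ∎

### Proof of Proposition 5

By reversal, it suffices to construct $\ell^+$. Fix $s\in S$. For $Q\subset V$, let $w^Q$ be obtained from $w$ by moving the weight of each pair $(u,v)$ with $u\notin Q$ and $v\in Q$ to the pair $(u,s)$. For $s\notin Y$,

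$$\partial_{w^Q}(Y)=\partial(Y)+w(Y\setminus Q,Y\cap Q).\tag{7}$$

**Step 1: one threshold.** *We compute a family $\mathcal Q$ of $n^{O(K)}$ sets that contains, for each $c<b\le K$, a set $Q_b$ with $Q_b\cap Y^*=Y^*\setminus B_b$.*

Write $B=B_b$ and $M=Y^*\setminus B$. We include in $\mathcal Q$ all sets of size less than $4K$, so we may assume $\#M\ge4K$. Choose disjoint nonempty sets $Z_1,\dots,Z_{4K}\subset M$ minimizing

$$\theta=\sum_iw(Z_i,M\setminus Z_i).$$

Lemma 3(iv) and (ii) give $2\gamma\le\sum_i\partial_{w_0}(Z_i)\le\theta+\gamma$, so $\theta\ge\gamma$.

Let $D_1$ be the union of the first $K$ of these sets and $D_2$ the union of the next $K$. For $D\in\{D_1,D_2\}$, put $M'=M\setminus D$, and let $T_D$ consist of one item from each $Z_i\subset D$. By Lemma 3(ii),

$$\max\{\partial(D\cup B)+w(B,D),\ \ \partial(Y^*)+w(D\cup B,M')\}\le\partial(Y^*)+w(B,M)+\theta\le\Lambda^*+2\theta.\tag{8}$$

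Let $T_D\subset Y\subset V\setminus S$, and put $Y_1=Y\cap(D\cup B)$ and $Y_2=Y\cup Y^*$. The set $Y_2$ is admissible, so $\partial(Y_2)\ge\Lambda^*-\gamma$. Next consider the bucket order formed by $V\setminus Y_1$, the $K$ sets $Z_i\cap Y$ with $Z_i\subset D$, and $B\cap Y$. Its distortion is at most $\partial(Y_1)+\theta+2\gamma$, so $\partial(Y_1)\ge\Lambda^*-\theta-2\gamma$.

Let $\partial'$ be the cut function of the network with the items of $M'$ deleted. Its submodularity on $Y\setminus M'$ and $D\cup B$ yields

$$\partial(Y_1)+\partial(Y_2)\le\partial'(Y\setminus M')+\partial(Y^*)+w(D\cup B,M').$$

Together with (8), this gives

$$\partial'(Y\setminus M')\ge\Lambda^*-6\theta.\tag{9}$$

We apply Lemma 4 twice, with $S_0=S$, $\Delta=8\theta$ and $\delta=\theta/(4K)$.

1. Take $h=w$, $T_0=T_{D_2}$, $Y=D_2\cup B$ and $W=D_1$. Condition (a) follows from (8) and (9). Condition (b) follows from (3) and $w(D_1,M\setminus D_1)\le\theta$. We obtain $Q'\supset D_1$ disjoint from $B$.
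2. Take $h=w^{Q'}$, $T_0=T_{D_1}$, $Y=D_1\cup B$ and $W=M\setminus Q'$. By (7), $\partial_h(Y)=\partial(Y)+w(B,D_1)$. Weight that leaves a set avoiding $s$ still leaves it after being moved, so (8) and (9) again give (a). For $Z\subset W$ we have $h(Z,(W\cup S)\setminus Z)\ge w(Z,M\setminus Z)$, so (3) gives (b). We obtain $Q''\supset M\setminus Q'$ disjoint from $B$.

The set $Q_b=Q'\cup Q''$ is as required. There are $n^{O(K)}$ candidates, including the choice of $T_{D_1}$ and $T_{D_2}$.

Guessing all the $Q_b$ separately would cost $n^{O(K^2)}$. The next two steps avoid this.

**Step 2: the distant buckets.** Let $b^*$ be the least index $b$ with $c<b\le K$ and $x_b>4K^3\gamma$. If there is none, put $b^*=K+1$ and skip this step. *We guess, among $n^{O(K)}$ candidates, a map that agrees with $\ell^*$ on $B^*=B_{b^*}$.*

Let $Y$ be admissible. Suppose that sets $Z_i\subset Y\cap B^*$ give distinct membership vectors to $K$ items of $Y\cap B^*$. Then

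$$\rho(Y)+\sum_iw_0(Z_i,Y\setminus Z_i)>4K^3\gamma.\tag{10}$$

To see this, take $V\setminus(Y\cap B^*)$ as first bucket, followed by the restriction of $\mathcal C^*$ to $Y\cap B^*$, refined by the $Z_i$. There are at least $K$ buckets. By Lemma 3(iii), the distortion is at most $\Lambda^*-x_{b^*}$ plus the left side of (10).

Put $\varepsilon=2\gamma$. We use four definitions:

- A set $L$ is *light* if it is admissible and $\rho(L)\le\varepsilon$.
- A *piece* is a pair $(Y,Z)$ with $Y$ admissible and $\emptyset\ne Z\subset Y\cap B^*$. Its *cost* is $\rho(Y)+w_0(Z,Y\setminus Z)$.
- Pieces $(Y_i,Z_i)$ are *independent* if $Z_i\cap Y_j=\emptyset$ for $i\ne j$.
- A piece is *prime* if its cost is at most $K\varepsilon$ and any $K$ or fewer light sets that each meet $Z$ have a common item in $Z$.

Intersecting both sets of a piece with a light set raises the cost by at most $\varepsilon$.

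*There are no $K$ independent pieces, each of cost at most $2K\varepsilon$.* Otherwise put $Y=\bigcup Y_i$. By (2), the weight between $Y_i\setminus Y_j$ and $Y_j\setminus Y_i$, in both directions together, is at most $\rho(Y_i)+\rho(Y_j)$. The left side of (10) is then at most $K$ times the sum of the costs. This is at most $2K^3\varepsilon=4K^3\gamma$, a contradiction.

*For every piece $(Y,Z)$ of cost at most $\varepsilon$, there is a prime piece $(Y',Z')$ with $Z'\subset Z$.* Start from $(Y,Z)$ and maintain an independent family of $p<K$ pieces, each of cost at most $p\varepsilon$. If one of them is not prime, take a minimal witnessing family of light sets $L_1,\dots,L_k$, where $2\le k\le K$. Replace that piece by its $k$ intersections with the sets $\bigcap_{j\ne i}L_j$.

The family stays independent, its size grows by $k-1$, and costs grow by at most $(k-1)\varepsilon$. The new size is less than $2K$, hence less than $K$ by the previous paragraph. So the process ends, with all pieces prime.

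*There is a set $U_1\subset B^*$ of fewer than $K$ items such that every light set containing $U_1$ meets $Z$, for every prime piece $(Y,Z)$.* Say that a prime piece $(Y,Z)$ dominates a prime piece $(Y',Z')$ if every light set meeting $Z$ meets $Z'$. This is a preorder. Choose one piece from each maximal class.

Suppose that $K$ pieces $(Y_j,Z_j)$ are among those chosen. For $i\ne j$ there is a light set $L_{ij}$ that meets $Z_j$ and misses $Z_i$. Intersect the $j$-th piece with all $L_{ij}$, $i\ne j$. By primality the results are pieces. They are independent and have cost at most $2K\varepsilon$, which is impossible. So fewer than $K$ pieces are chosen, and $U_1$ can consist of one item from each of their second sets.

*There is a set $U\subset B^*$ of at most $2K$ items such that no piece of cost at most $\varepsilon$ has $U\subset Y\setminus Z$.* Start with $U=U_1$. In round $j\le K$, suppose that such a piece $(Y_j,Z_j)$ exists, and take a prime piece $(Y',Z')$ with $Z'\subset Z_j$. The light sets $Y_1,\dots,Y_j$ all contain $U_1$, so they have a common item $u_j\in Z'$. Add $u_j$ to $U$.

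If $K$ rounds occur, all the $u_j$ lie in $Y=\bigcap_jY_j$. Moreover $Z_j\cap Y$ contains $u_j$ and no earlier $u_i$. So (10) applies to the sets $Z_j\cap Y$, while its left side is at most $K\varepsilon$. This is a contradiction.

Now guess $U$ and the values of $\ell^*$ on $U$. For $b^*<b\le K$ and $v\in V$, let $\psi_b(v)$ be the minimum of

$$\rho(Y)+w(Y\setminus Q,Y\cap Q)$$

over admissible $Y\supset U\cup\{v\}$ and over $Q\in\mathcal Q$ with $Q\supset U\setminus B_b$ and $v\notin Q$. By (7), it is computed by $n^{O(K)}$ minimum cuts.

If $v\in B_b$, the choice $(Y^*,Q_b)$ and Lemma 3(ii) give $\psi_b(v)\le\varepsilon$. If $v\in\mathcal C_k$ with $b^*\le k<b$, then $\psi_b(v)>\varepsilon$. Otherwise a minimizer would give a piece $(Y,Z)$, with $Z=(Y\setminus Q)\cap\mathcal C_k$, of cost at most $\varepsilon$ and with $U\subset Y\setminus Z$.

So the comparisons of the $\psi_b(v)$ with $\varepsilon$ determine $\ell^*$ on $B^*$. The position of $\varepsilon$ among these numbers has at most $Kn+1$ possibilities.

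**Step 3: the nearby buckets.** For $c<b<b^*$, the integer $\lfloor\log_2(\bar x_b/\gamma)\rfloor$ is nondecreasing in $b$ and takes $O(\log K)$ values. In each maximal run of equal values, make the last index an interval on its own. Divide the other indices of the run into at most two *ordinary* intervals, each with at most $K/2$ indices. Together with $\{c\}$ and $[b^*,K]$, this partitions $[c,K]$ into $O(\log K)$ intervals.

Guess this partition, and guess $Q_b\in\mathcal Q$ for each left endpoint $b>c$. Assign $v$ to the last interval whose left endpoint $b>c$ satisfies $v\notin Q_b$, or to $\{c\}$ if there is none. Each $v\in Y^*$ is assigned to the interval containing $\ell^*(v)$. In view of Step 2, only the ordinary intervals remain to be resolved.

Let $[b,b'-1]$ be ordinary, so that $\bar x_{b'}\le2\bar x_b$. Let $R$ be the set of items assigned to it, and put $G=R\cap Y^*=B_b\setminus B_{b'}$. Then

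$$w(G,R\setminus G)\le x_{b'}\le2\bar x_b .$$

Any $2K$ disjoint nonempty sets $Z_i\subset G$ satisfy $\sum_iw(G\setminus Z_i,Z_i)\ge\max(\gamma,x_b)\ge\bar x_b/2$. The bound $\gamma$ is Lemma 3(iv). For the bound $x_b$, merge all buckets of $\mathcal C^*$ before $\mathcal C_b$, which saves $x_b$, and refine by the complements of the $Z_i$.

By (3), Lemma 4 applies to the transposed weights on $R$, with

$$S_0=T_0=\emptyset,\quad W=G,\quad Y=R\setminus G,\quad\Delta=2\bar x_b,\quad\delta=\bar x_b/(4K).$$

So $G$ itself can be guessed among $n^{O(K)}$ candidates. The restriction of $\mathcal C^*$ to $G$ is the unique optimal bucket order of $G$ with $b'-b\le K/2$ buckets, and one recursive call finds it. On $R\setminus G$, set $\ell^+=b$.

In total we have made $O(\log K)$ guesses, each among $n^{O(K)}$ candidates. ∎

### Proof of Proposition 6

By reversal, it suffices to treat $J$. Put $M=V\setminus(A_a\cup B_b)$, and note that

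$$M=(J\setminus Y^*)\cup F\cup(I\cap Y^*),\qquad B_b=(E\cup J)\cap Y^*.$$

Fix $s\in S$ and $t\in T$. Define known weights $h$ by adding the following to the residual weights $r$:

1. $w(u,v)$ on $(u,v)$, for $u,v\in J$;
2. $w(u,F)+(w-f)(u,I)$ on $(u,s)$, for $u\in J$;
3. $f(u,I\cup E)$ on $(t,u)$, for $u\in J$;
4. $(w-f)(J,v)$ on $(t,v)$, for $v\in E$.

The added terms are disjoint portions of the weights $w(u,v)$ with $u\in J$. Each portion that contributes to $\partial_h(Y^*)$ is of one of three kinds:

- It lies on a pair from $B_b$ to $M$. These portions total at most $y_a$.
- It is part of $w-f$ on a pair leaving $Y^*$, or of $f$ on a pair entering $Y^*$. These total at most $\rho(Y^*)$.
- It lies on a pair from $J\setminus Y^*$ to $A_a$. These total at most $\beta$.

Since $\partial_r(Y^*)=\rho(Y^*)$, Lemma 3(ii) gives

$$\tau:=\partial_h(Y^*)\le y_a+4\gamma\le4\bar y_a.\tag{11}$$

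**Assertion (ii).** Any $2K$ disjoint nonempty sets $Z_i\subset M$ satisfy

$$\sum_iw(Z_i,(A_a\cup M)\setminus Z_i)\ge\max(\gamma,x_b)\ge\bar x_b/2 .$$

The bound $\gamma$ is Lemma 3(iv). For the bound $x_b$, merge all buckets before $\mathcal C_b$ and refine by the $Z_i$.

Let $W=J\setminus(Y^*\cup S)$. For $Z\subset W$, terms 1 and 2 give

$$h(Z,(W\cup S)\setminus Z)\ge w(Z,M\setminus Z)-f(Z,Y^*).$$

We also have $w(M,A_a)\le x_b$ and $f(W,Y^*)\le2\gamma$. By (3) and (11), Lemma 4 therefore applies with

$$S_0=S,\quad T_0=T,\quad Y=Y^*,\quad\Delta=4\bar y_a+3\bar x_b,\quad\delta=\bar x_b/(4K).$$

Here $\Delta/\delta=O(Kd)$, and the resulting set $Q$ satisfies $J\setminus Q=Y^*\cap J$.

**Assertion (i).** Let $\mathcal Y$ be a collection of admissible sets that includes $Y^*$. Let $\Theta(\mathcal Y)$ be the total $h$-weight of the pairs that leave at least one member, each pair being counted once. The *atoms* of $\mathcal Y$ are the classes of items of $J$ with the same membership vector. We claim that

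$$\mathcal Y\text{ has at least }K\text{ atoms}\ \Longrightarrow\ \Theta(\mathcal Y)\ge x_b.\tag{12}$$

Let $Y_\cap$ and $Y_\cup$ be the intersection and the union of $\mathcal Y$. Put

$$B'=B_b\cap Y_\cap=(E\cup J)\cap Y_\cap,\qquad Z=J\cap(Y_\cup\setminus Y_\cap).$$

Consider $(V\setminus(Z\cup B'),Z,B')$ with its middle bucket refined by $\mathcal Y$. Distinct atoms lie in distinct buckets, so the distortion is at least $\Lambda^*$.

By Lemma 3(iii), the violated pairs starting in $B'$ weigh at most $\Lambda^*-x_b+\rho(Y_\cap)$. The term $\rho(Y_\cap)$ is at most the contribution of $r$ to $\Theta(\mathcal Y)$.

Any other violated pair $(u,v)$ has $u\in Z$, so both $(u,s)$ and $(t,u)$ are counted in $\Theta(\mathcal Y)$. Its weight is covered by the added terms:

- if $v\in J$, then $(u,v)$ leaves some member, and term 1 covers it;
- if $v\in F$, term 2 covers it;
- if $v\in I$, terms 2 and 3 cover it;
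- if $v\in E$, then $v\notin Y_\cap$, so $(t,v)$ is counted, and terms 3 and 4 cover it.

Hence $\Lambda^*\le\Lambda^*-x_b+\Theta(\mathcal Y)$, which proves (12).

Let $\mathcal S$ be the family of admissible sets $Y$ with $\partial_h(Y)\le\tau$. We enlarge $\mathcal Y=\{Y^*\}$ in rounds. In each round, let $U$ consist of one item from each current atom, and divide $\mathcal S$ into classes by the trace on $U$. Stop if no class shatters a subset of $J$ of size $d$.

Otherwise some class shatters such a set $D$. This means that it contains, for each $D'\subset D$, a set $Y_{D'}$ with $Y_{D'}\cap D=D'$. In particular $D\cap U=\emptyset$. We now adapt the rounding of Chekuri and Madan (2016). For a uniformly random subset $D'$, put

$$\pi(u,v)=\mathbb P\{u\in Y_{D'},\ v\notin Y_{D'}\}.$$

This function satisfies the triangle inequality, and $\sum_{u,v} h(u,v)\pi(u,v)\le\tau$. It equals $1/4$ on distinct items of $D$. For $i\in D$ and $\zeta$ uniform in $(0,1/4)$, define

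$$\pi_i(v)=\min_{j\in D\setminus\{i\}}\pi(j,v),\qquad Y^i=\{v:\pi_i(v)\le\zeta\}.$$

Then $Y^i\cap D=D\setminus\{i\}$. An item in every $Y_{D'}$ has $\pi_i=0$, and an item in none has $\pi_i=1/2$. So the sets $Y^i$ are admissible and all have the same trace on $U$.

A pair $(u,v)$ leaves $Y^i$ only if $\pi_i(u)\le\zeta<\pi_i(u)+\pi(u,v)$. As $i$ varies, $\pi_i(u)$ takes at most two values. So $(u,v)$ leaves some $Y^i$ with probability at most $8\pi(u,v)$. For a suitable $\zeta$, adding all the $Y^i$ to $\mathcal Y$ thus raises $\Theta$ by at most $8\tau$. It creates at least $d$ new atoms, because the items of $U\cup D$ now have distinct membership vectors.

During the first $d$ rounds,

$$\Theta(\mathcal Y)\le(8d+1)\tau\le(32d+4)\bar y_a<(40d-1)\bar y_a\le x_b .$$

By (12), there are always fewer than $K\le d^2$ atoms. So the process stops before completing $d$ rounds, with $\#U<K$.

A family on $n$ points that shatters no $d$-set has at most $(n+1)^d$ members (Sauer, 1972). Hence $\mathcal S$ has at most $2^K(n+1)^d$ traces on $J$.

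Finally, give each $X\subset J$ the value $\min\{\partial_h(Y):Y\text{ admissible},\ Y\cap J=X\}$. A minimum cut minimizes this value under any partial specification of $X$. The procedure of Lawler (1972) therefore lists the sets $X$ by nondecreasing value, with polynomial delay. The first $2^K(n+1)^d$ of them include $Y^*\cap J$. ∎

### Proof of Theorem 1

In the branch where all guesses are correct, $Y^*$ is feasible in step 3 of the algorithm. Every feasible $Y$ gives $K$ nonempty buckets, because of the items frozen in step 1. So step 3 returns an optimum, and it remains to implement it.

Write $\Phi$ as a quadratic polynomial in the variables $\xi_v=\mathbb I\{v\in Y\}$. Since $\ell^-\le c\le\ell^+$, the coefficient of $\xi_u\xi_v$ in $\mathbb I\{\ell_Y(u)>\ell_Y(v)\}$ is

$$\mathbb I\{\ell^-(u)>\ell^-(v)\}+\mathbb I\{\ell^+(u)>\ell^+(v)\}-\mathbb I\{\ell^+(u)>\ell^-(v)\}.\tag{13}$$

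It is positive only if

$$\ell^-(v)<\ell^-(u)\le c\le\ell^+(v)<\ell^+(u).$$

For such a pair, the loop in step 2 continues as long as $a\le\ell^-(v)$ and $b\ge\ell^+(u)$. Consider the iteration that first breaks one of these inequalities. Either it decreases $b=\ell^+(u)$, and then $u\in J$, or it increases $a=\ell^-(v)$, and then $v\in I$. So $u$ or $v$ is frozen or lies on a balanced boundary. Among the remaining items, all mixed coefficients are nonpositive.

Number the balanced levels $1,\dots,L$ in order of appearance, with classes $E_k,F_k,I_k,J_k$. The sets $E_k$ increase and the sets $F_k$ decrease. Put $E_0=F_{L+1}=\emptyset$ and

$$V_k=V\setminus(E_k\cup F_{k+1}),\qquad0\le k\le L .$$

Each item belongs to a nonempty interval of these sets, and $V_{k-1}\cap V_k=I_k\cup J_k$. If two items lie in no common $V_k$, then at some level one is in $E$ and the other in $F$. In that case (13) vanishes for both orders of the pair.

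Thus $\Phi=\sum_k\Phi_k$, where each monomial is assigned to one $\Phi_k$ whose set $V_k$ contains its variables. Given compatible traces on the boundaries adjacent to $V_k$, one minimum cut minimizes $\Phi_k$ over the other unfrozen items of $V_k$. These items belong to no other $V_j$. Step 3 is therefore a shortest path computation through at most $K$ lists of size $n^{O(Kd)}$.

Step 2 has at most $K$ iterations, and so at most $(3\cdot2^K(n+1)^d)^K$ branches. With Proposition 5, the running time $\mathcal T(K)$ on at most $n$ items and at most $K$ buckets satisfies

$$\mathcal T(K)\le n^{O(K\log K)}\Big(\mathcal T(\lfloor K/2\rfloor)+2^{O(K^2)}n^{O(K^{3/2})}\Big).$$

The case of one bucket is trivial, and the exponents decrease geometrically along the recursion. Hence $\mathcal T(K)=2^{O(K^2)}n^{O(K^{3/2})}$. ∎

## Appendix B - Hard Instances

Fix $m\ge2$ and put $K=3m+1$. We create *anchors* $r_1,\dots,r_K$, with infinite weight on each pair $(r_i,r_{i+1})$.

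A *chain of type $[i,j]$ and weight $\omega$*, where $i<j$, is a sequence

$$r_i=v_0,\ v_1,\ \dots,\ v_L,\ v_{L+1}=r_j$$

with $L\ge1$ new inner items. Each pair $(v_p,v_{p+1})$ has infinite weight, and each pair $(v_{p+1},v_p)$ has weight $\omega$. For $0\le t<m$ we use the types

$$\mathsf E_t=[m+1-t,\,2m+1+t],\quad \mathsf I_t=[m-t,\,2m+1+t],\quad \mathsf J_t=[m+1-t,\,2m+2+t].$$

Thus $\mathsf E_t=\mathsf I_t\cap\mathsf J_t$ and $\mathsf E_{t+1}=\mathsf I_t\cup\mathsf J_t$. There are $k$ chains of each type $\mathsf E_t$ and $\mathsf I_t$, and $k'$ chains of each type $\mathsf J_t$.

The types form the successive *groups* $\{\mathsf E_0\},\{\mathsf I_0,\mathsf J_0\},\{\mathsf E_1\},\{\mathsf I_1,\mathsf J_1\},\dots$ The base weight $\omega$ of a group is one plus the total weight of the chains in earlier groups. Chains of type $\mathsf J_t$ have weight $\lambda\omega$, for an integer $\lambda\ge1$. All other chains have the base weight of their group.

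Let $\Omega$ be the total weight of all chains. "Infinite" means $\Omega+1$. A bucket order in $\mathbf C_K$ is *canonical* if each $r_i$ lies in bucket $i$ and each chain of type $[i,j]$ has an initial segment in bucket $i$ and the rest in bucket $j$. Its distortion is $\Omega$, and each chain independently takes one of $L+1$ *states*.

**Lemma 9.** *Suppose that $(k'+1)\lambda\le m$, and that $k+1\le m\lambda$ or $k'L<m$. Then every noncanonical bucket order in $\mathbf C_K$ has distortion at least $\Omega+1$.*

*Proof.* We may assume that no infinite pair is violated. Bucket indices are then nondecreasing along the anchors and along every chain. A chain of weight $\omega$ that meets $p$ buckets contributes $(p-1)\omega$.

Call a chain *inactive* if its anchors share a bucket,, and *active* otherwise. Call a bucket *free* if it contains no anchor. An inactive chain lies in a single bucket, so each free bucket contains an inner item of an active chain. Choose one such item, and define the price of the bucket as the weight of its chain. Then

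$$\Lambda_w(\mathcal C)\ge\Omega-(\text{weight of the inactive chains})+(\text{price of the free buckets}).\tag{14}$$

If no bucket is free, each $r_i$ lies in bucket $i$. A noncanonical order then has a chain meeting three buckets, and the claim follows. If some bucket is free and no chain is inactive, the claim follows from (14).

Suppose now that some chain is inactive. Then $r_{m+1},\dots,r_{2m+1}$ share a bucket, so at least $m$ buckets are free. Consider the last group with an inactive chain, and let $\omega$ be its base weight. All chains of earlier groups are inactive, by inclusion of the types.

If some free bucket is priced by a later group, its price alone exceeds the inactive weight. Otherwise the group is $\{\mathsf I_t,\mathsf J_t\}$, exactly one of its types is inactive, and the other prices every free bucket. There are two cases.

- If $\mathsf J_t$ is inactive, the inactive weight is less than $(k'+1)\lambda\omega\le m\omega$. The total price is at least $m\omega$.
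- If $\mathsf I_t$ is inactive, the chains of type $\mathsf J_t$ have at least $m$ inner items, so $k+1\le m\lambda$ by hypothesis. The inactive weight is less than $(k+1)\omega\le m\lambda\omega$. The total price is at least $m\lambda\omega$.

In each case the right side of (14) is an integer greater than $\Omega$. ∎

### Proof of Theorem 2

By Lemma 9, the optimum stays canonical if we add further weights of total less than $1$. On canonical orders, let $\xi_v=1$ if the inner item $v$ lies in the later of its two possible buckets, and $\xi_v=0$ otherwise. The violation indicators of the pairs we add are as follows:

- For $v$ of type $[i,j]$, the pairs $(v,r_i)$ and $(r_j,v)$ give $\xi_v$ and $1-\xi_v$.
- For $v$ of type $\mathsf I_t$ and $u$ of type $\mathsf E_t$, $\mathsf E_{t+1}$, $\mathsf I_t$ or $\mathsf J_t$, the pair $(v,u)$ gives $\xi_v(1-\xi_u)$.
- For $v$ of type $\mathsf I_t$ and $u$ of type $\mathsf J_t$, the pair $(u,v)$ gives $1-\xi_v(1-\xi_u)$.

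Up to a positive factor and an additive constant, we can therefore add to the distortion any nonnegative combination of the following terms.

1. Any function of the states of one chain of type $\mathsf I_t$ and one of type $\mathsf J_t$. Indeed, the indicator of a state is affine in the $\xi$'s, and the products $\xi_u\xi_v$ are available with both signs.
2. The terms $(\xi_u-\xi_v)^2=2\xi_v(1-\xi_u)+\xi_u-\xi_v$, for $v$ of type $\mathsf I_t$ and $u$ of type $\mathsf E_t$ or $\mathsf E_{t+1}$.
3. The terms $\xi_v(1-\xi_u)$, for $u$ and $v$ of type $\mathsf I_0$.

Let $\Pi$ be the sum of $(\xi_u-\xi_v)^2$ over corresponding items of corresponding chains, for consecutive types in the sequence $\mathsf E_0,\mathsf I_0,\mathsf E_1,\mathsf I_1,\dots$ When $\Pi=0$, these chains hold copies of $k$ *shared variables*. The $mk'$ chains of the types $\mathsf J_t$ are *test variables*. By item 1, we can penalize the failure of an arbitrary constraint between any test variable and any shared variable, using the copy with the same $t$.

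**Assertion (i).** For an integer $q\ge2$, take

$$m=q^2,\qquad\lambda=q,\qquad k'=q-1,\qquad k=mk'=q^3-q^2 .$$

These values satisfy the hypotheses of Lemma 9. Given a graph with $L+1$ vertices, identify its vertices with the states. We have shared variables $X_1,\dots,X_k$ and test variables $X'_1,\dots,X'_k$.

Add $\Pi$ and the number of failed constraints among the following: $X'_i=X_i$ for all $i$, and $X'_i$ is adjacent to $X_j$ for all $j\ne i$. The minimum of this sum is zero exactly when the graph has a $k$-clique.

The instance has $K=3q^2+1=O(k^{2/3})$ and $n=k^{O(1)}L$. Any other clique size can be raised to this form, within a constant factor, by adding universal vertices. An algorithm with running time $\phi(K)n^{o(K^{3/2})}$ would thus decide $k$-Clique in time $\phi'(k)L^{o(k)}$ for some computable $\phi'$. Chen et al. (2006) showed that this contradicts ETH.

**Assertion (ii).** Take

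$$L=1,\qquad\lambda=1,\qquad k'=m-1,\qquad k=2N,\quad\text{where }N=m(m-1).$$

These values also satisfy the hypotheses of Lemma 9. We now have test bits $z_1,\dots,z_N$ and shared bits $X_1,\bar X_1,\dots,X_N,\bar X_N$.

Given a graph on $\{1,\dots,N\}$, let $\Pi'$ count the failed constraints among $X_i=z_i$ and $\bar X_i=1-z_i$. Add

$$(N+1)\Big(\Pi+\Pi'+\sum_{\text{edges }ij}X_i(1-\bar X_j)\Big)-\sum_iz_i,$$

where the edge terms use the copies of type $\mathsf I_0$. The minimum of this expression is minus the independence number of the graph.

Any graph can be padded to this size with isolated vertices. The instance has $K=O(\sqrt N)$, $n=O(K^3)$ and weights of polynomial bit length. An algorithm with running time $2^{o(K^2)}n^{o(K^2/\log K)}$ would thus solve Maximum Independent Set on $N$ vertices in time $2^{o(N)}$. Impagliazzo et al. (2001) showed that this contradicts ETH. ∎
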